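\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Ksp}{\mathcal{K}}
\DeclareMathOperator{\im}{im}

\title{Generic Local Identifiability of Consensus Networks: One Sensor for Laman Graphs, Two for 2-Connected Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many sensors are needed to identify the edge weights of a single-input consensus network whose graph is known, connected and undirected, and may contain cycles. We prove that one sensor, placed at any input node, determines generic weights up to finitely many possibilities whenever every set of $j\ge2$ nodes spans at most $2j-3$ edges. This is Laman's condition from rigidity theory. It is also necessary if the same is required of every connected subgraph. We then prove that two sensors, at the input node and any neighbor, suffice in the same sense for every 2-connected planar graph. On $n$ nodes these results reach $2n-3$ and $3n-6$ edges, the largest numbers that such sensors can identify. Finally, we give a contraction rule under which generic weights are determined uniquely. It shows that two suitably placed sensors achieve this on every rectangular grid.
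\end{abstract}

\section{Introduction}

Consensus dynamics describe heat flow, resistor--capacitor circuits and many multi-agent protocols. In such systems the links are often known while their strengths are not, and only a few nodes can be instrumented. Before fitting a model, one needs to know whether the measurements contain enough information to determine it.

Nabavi, Chakrabortty and Khargonekar \cite{NCK} asked where sensors should be placed so that the response to a single input determines all edge weights. For trees they gave a placement with as many sensors as there are non-input leaves. They found that their method became intractable on general graphs with cycles, and left these for future work.

Two kinds of ambiguity can arise. Put the input and one sensor at the same node of a triangle. Exchanging the two weights at that node preserves the response, but generically only finitely many weight vectors fit the data. On the complete graph $K_4$, the response carries five numbers and there are six weights, so a continuum of models fits. A sufficiently good prior estimate removes the first ambiguity and cannot remove the second. A network that generically has only the first kind is called \emph{generically locally identifiable}.

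In this paper we show that, for large classes of graphs, local identifiability is governed by the edge counts of rigidity theory. With $k<n$ sensors, one of them at the input, an identifiable network on $n$ nodes has at most
\begin{equation}
(k+1)n-\binom{k+2}{2}
\label{maxwell}
\end{equation}
edges (Proposition~\ref{count}). This is the number of bars of a minimally rigid generic framework in $\R^{k+1}$. Our two main results are counterparts of the theorem of Pollaczek-Geiringer and Laman on plane frameworks \cite{PG,Laman} and of Gluck's theorem on triangulated spheres \cite{Gluck}.
\begin{itemize}
\item If the graph is connected and every $j\ge2$ nodes span at most $2j-3$ edges, one sensor at the input gives generic local identifiability, wherever the input is (Theorem~\ref{laman}).
\item If the graph is 2-connected and planar, sensors at the input and at any neighbor give generic local identifiability (Theorem~\ref{planar}).
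\end{itemize}
The first result covers every connected graph of maximum degree three except $K_4$. Because of graph symmetries, neither result can be strengthened to uniqueness. We therefore give a separate sufficient condition for generic \emph{global} identifiability (Theorem~\ref{global}), which two sensors satisfy on every rectangular grid.

The sensor placement approach of \cite{NCK} was developed further in \cite{NC}. Van Waarde, Tesi and Camlibel \cite{vW} proved that an undirected network is identifiable if the nodes that are both excited and measured form a zero forcing set. The same propagation rule was used for spin networks in \cite{BM}. Bl{\aa}sten et al.\ \cite{BILL} recover the graph itself from boundary spectral data under a geometric condition on the boundary. The zero forcing criterion gives uniqueness for all positive weights, which is a stronger conclusion than ours. However, a zero forcing set is at least as large as the treewidth \cite{Barioli}. It has $\Omega(n)$ nodes on cubic expanders and $\Omega(\sqrt n)$ nodes on square grids, where we use one or two sensors.

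Generic identifiability has been studied for directed networks with an independent transfer function on each edge \cite{HGB}, for series--parallel spring--dashpot systems \cite{MMS}, and through a Jacobian test for RLC circuits \cite{HMS}. To our knowledge, the connection with rigidity counts is new. Our proofs use a commutator condition similar to the strong spectral property \cite{SSP,CFGL}, in a form that tests injectivity rather than surjectivity. We verify it by making groups of weights very large or very small. Induction by contraction is familiar from rigidity theory \cite{Whiteley}.

Sections~\ref{prelim} and~\ref{formulation} fix notation and reduce the problem to linear algebra. Sections~\ref{one} and~\ref{two} treat one and two sensors. Section~\ref{glob} concerns global identifiability, Section~\ref{examples} gives examples, and Section~\ref{concl} concludes.

\section{Preliminaries}
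\label{prelim}

Graphs $G=(V,E)$ are finite, simple and undirected, and $n=|V|$. The subgraph induced by $Y\subseteq V$ is $G[Y]$. A \emph{non-edge} is a pair of distinct nonadjacent nodes. A 2-connected graph has at least three nodes.

We call $G$ \emph{Laman-sparse} if every $Y\subseteq V$ with $|Y|\ge2$ spans at most $2|Y|-3$ edges. A set attaining equality is \emph{tight}. In a Laman-sparse graph every nonempty $Y$ spans at most $2|Y|-2$ edges. Consequently, tight sets induce connected subgraphs, and joining two disjoint Laman-sparse graphs by one edge gives a Laman-sparse graph.

Let $e_v$ be the coordinate vector of node $v$, let $\one_Y$ be the indicator vector of $Y$, and let $\one=\one_V$. Put $b_{uv}=e_u-e_v$. The Laplacian with weights $w\in\R^E$ is
\[
L(w)=\sum_{uv\in E}w_{uv}\,b_{uv}b_{uv}^T .
\]
The space $\Lap(G)=\{L(w):w\in\R^E\}$ consists of the symmetric matrices that have zero row sums and vanish at all non-edges. Vectors and matrices defined on a subset of $V$ are extended by zeros when needed.

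A property holds for \emph{generic} $w$ if it holds outside the zero set of a nonzero polynomial. We use standard facts about the dimension of algebraic and semialgebraic sets; see \cite{BCR} for the real case.

\section{Problem Formulation}
\label{formulation}

Let $G$ be connected, with $n\ge2$, an input node $r$ and a nonempty sensor set $S\subseteq V$. Nodes outside $S$ are called \emph{free}. As in \cite{NCK}, the network with input $\xi$ is
\begin{equation}
\dot x=-L(w)x+e_r\xi,\qquad x(0)=0,
\label{model}
\end{equation}
and the outputs are $x_s$ for $s\in S$. Two weight vectors are \emph{indistinguishable} if they give the same transfer function. Equivalently, they give the same Markov parameters
\[
\Phi(w)=\big(e_s^TL(w)^je_r\big)_{s\in S,\ 0\le j\le 2n-1}.
\]

\begin{definition}
The network is \emph{generically locally identifiable} if a generic positive $w$ is indistinguishable from only finitely many positive weight vectors. It is \emph{generically globally identifiable} if a generic positive $w$ is indistinguishable from no other positive weight vector.
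\end{definition}

Generic local identifiability holds exactly when the Jacobian of the polynomial map $\Phi$ has generic rank $|E|$. Indeed, in that case the generic fibers are finite, even over $\C$. Otherwise the constant rank theorem gives a smooth curve in the fiber through a generic point.

\subsection{Reduction to orthogonal similarity}

Let $\mathcal O$ be the group of orthogonal matrices that fix $\one$ and every $e_s$ with $s\in S$. The next lemma is standard; see \cite{PPP,Pineda} for related results on generic spectra.

\begin{lemma}
\label{similar}
For generic $w$, the pair $(L(w),e_r)$ is controllable. If it is controllable, $r\in S$, and $w'$ is indistinguishable from $w$, then $L(w')=U^TL(w)U$ for some $U\in\mathcal O$. This $U$ depends smoothly on $w'$ and equals $I$ when $w'=w$.
\end{lemma}

\begin{proof}
Controllability is the nonvanishing of a polynomial, so one example suffices. We need simple eigenvalues with eigenvectors that are nonzero at $r$. Grow a spanning tree from $r$ one leaf at a time, giving each new edge a sufficiently small positive weight. The old nonzero eigenvalues and their eigenvectors change little. The double eigenvalue zero splits into zero, with eigenvector $\one$, and a small positive eigenvalue. The eigenvector of the latter is close to a unit vector that is constant on the old nodes and orthogonal to $\one$, so it is nonzero at $r$.

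Next put $L=L(w)$ and $R=[e_r,Le_r,\dots,L^{n-1}e_r]$, and define $L'$ and $R'$ from $w'$. Equality of the Markov parameters gives $R^TR=R'^TR'$, $R^TLR=R'^TL'R'$, and $R^Te_s=R'^Te_s$ for $s\in S$. Also $R^T\one=R'^T\one$. Thus $U=RR'^{-1}$ has the stated properties.
\end{proof}

\subsection{Flexes}

We now linearize this similarity. Our inductions merge nodes, so we allow each node a \emph{mass} $m_v>0$. The model (\ref{model}) corresponds to unit masses. Put $M=\operatorname{diag}(m_v)$ and $m(Y)=\sum_{v\in Y}m_v$. Let $\Ksp$ be the space of matrices $K$ such that
\[
MK+K^TM=0,\quad K\one=0,\quad Ke_s=0\ \ (s\in S).
\]
Such a matrix has zero diagonal, and its rows and columns indexed by $S$ vanish. For a Laplacian $L$, the matrix
\[
\Delta(L,K)=LK+K^TL
\]
is symmetric and has zero row sums.

\begin{definition}
A \emph{flex} of $(G,S)$ at $L\in\Lap(G)$ is a matrix $K\in\Ksp$ with $\Delta(L,K)\in\Lap(G)$. The pair $(G,S)$ is \emph{flex-free} if, for every choice of masses, there is an $L\in\Lap(G)$ with no nonzero flex.
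\end{definition}

This definition also makes sense for disconnected graphs. There is one flex equation for each non-edge. The equations are linear in $K$, with coefficients linear in $w$. Hence, if one real weight vector has no nonzero flex, neither does a generic one. Edges between sensors play no role in these equations.

\begin{lemma}
\label{criterion}
Let $r\in S$. If for unit masses some $L\in\Lap(G)$ has no nonzero flex, then the network is generically locally identifiable.
\end{lemma}

\begin{proof}
Otherwise a curve of indistinguishable weights passes through a generic $w$ with velocity $\dot w\ne0$. Differentiating the similarity in Lemma~\ref{similar} gives $K\in\Ksp$ with $\Delta(L(w),K)=L(\dot w)\neq0$. This is a nonzero flex at a generic point, a contradiction.
\end{proof}

\subsection{A lower bound on the number of sensors}

\begin{prop}
\label{count}
If the network is generically locally identifiable and $|S|=k$, then $|E|\le(k+1)n-2k-1$. If also $r\in S$ and $k<n$, then $|E|$ is at most (\ref{maxwell}).
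\end{prop}

\begin{proof}
Write the transfer function to $s$ as $p_s(z)/q(z)$, where $q(z)=\det(zI+L)$. The polynomial $q$ is monic of degree $n$, and $q(0)=0$. Each $p_s$ has degree at most $n-1$, and its coefficient of $z^{n-1}$ does not depend on $w$. The matrix-tree theorem gives $p_s(0)=q'(0)/n$. So $\Phi$ is a polynomial function of $(n-1)+k(n-2)$ coefficients, which proves the first bound.

For the second, $\dim\Ksp=\binom{n-k-1}{2}$, and there are $\binom n2-|E|$ flex equations. If $|E|$ exceeds (\ref{maxwell}), every $L$ has a nonzero flex $K$ for unit masses. When $(L,e_r)$ is controllable, $\Delta(L,K)=LK-KL$ is nonzero, since otherwise $K$ would annihilate every $L^je_r$. The Markov parameters of $e^{-\sigma K}Le^{\sigma K}$ do not depend on $\sigma$. Hence $\Delta(L,K)$ gives a nonzero vector in the kernel of the Jacobian of $\Phi$.
\end{proof}

\section{One Sensor for Laman-Sparse Graphs}
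\label{one}

\subsection{Contracting a subgraph}

For $Y\subseteq V$, let $G/Y$ be the simple graph obtained by merging $Y$ into one node $y$ of mass $m(Y)$. Let $J$ be the matrix that lifts a vector on $G/Y$ to $V$ by copying its value at $y$ to all of $Y$. The image of $J$ consists of the vectors that are constant on $Y$. The mass matrix of $G/Y$ is $J^TMJ$, and $J^T\Lap(G)J=\Lap(G/Y)$.

If $K\in\Ksp$ preserves $\im J$, then $KJ=J\bar K$ for a unique $\bar K$. This matrix is skew-adjoint for the merged masses and annihilates $\one$. Moreover,
\begin{equation}
J^T\Delta(L,K)J=\Delta(J^TLJ,\bar K).
\label{quotient}
\end{equation}

Contracting a tight set can leave one edge too many for Laman's condition. The following lemma lets us discard an edge at the sensor to compensate.

\begin{lemma}
\label{contract}
Let $Y\subseteq V\setminus\{r\}$ induce a connected subgraph with at least two nodes, and let $u\in Y$ be adjacent to $r$. Suppose that $r$ has at most two neighbors in $Y$, and that every other node outside $Y$ has at most one. Let $\bar G=G/Y$. If $u$ is the only neighbor of $r$ in $Y$, one may instead take $\bar G=G/Y-ry$.

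If $(\bar G,\{r\})$ and $(G[Y],\{u\})$ are flex-free, then so is $(G,\{r\})$.
\end{lemma}

\begin{proof}
Fix the masses. Choose a Laplacian $L_Y$ of $G[Y]$ with positive weights at which $(G[Y],\{u\})$ has no nonzero flex. Choose $\bar L\in\Lap(G/Y)$, with weight $a\ne0$ on $ry$, such that
\begin{equation}
\bar K\in\Ksp,\quad \Delta(\bar L,\bar K)\in\Lap(\bar G)
\quad\Longrightarrow\quad \bar K=0 ,
\label{inj}
\end{equation}
where $\Ksp$ refers to $(G/Y,\{r\})$. When $\bar G=G/Y-ry$, we obtain $\bar L$ by starting with suitable weights on $\bar G$ and taking $a$ small, since injectivity of a linear map is an open condition.

Lift $\bar L$ to $L_0\in\Lap(G)$, with no weight inside $Y$ and with the whole weight $a$ on the edge $ru$. Put $L_\lambda=\lambda L_Y+L_0$. Suppose that $L_\lambda$ has a flex $K_\lambda$ of norm one for arbitrarily large $\lambda$. Along a subsequence, $K_\lambda\to K\neq0$.

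\noindent\textbf{Step 1: $K$ preserves $\im J$.}
Dividing by $\lambda$ and taking the limit gives
\begin{equation}
\Delta(L_Y,K)\in\Lap(G).
\label{leading}
\end{equation}
Let $j\notin Y\cup\{r\}$. Column $j$ of this matrix is $L_YKe_j$. It is supported on the neighbors of $j$ in $Y$, of which there is at most one, and its entries sum to zero. So it vanishes, and $Ke_j$ is constant on $Y$. Since $Ke_r=0$ and $K\one=0$, the vector $K\one_Y$ is also constant on $Y$. Hence $KJ=J\bar K$ with $\bar K\in\Ksp$.

\noindent\textbf{Step 2: The contracted equations.}
As $L_YJ=0$, we have $J^T\Delta(L_\lambda,K_\lambda)J=J^T\Delta(L_0,K_\lambda)J$. Taking the limit and using (\ref{quotient}) gives
\[
\bar\Delta:=\Delta(\bar L,\bar K)\in\Lap(G/Y).
\]

\noindent\textbf{Step 3: The row of the sensor.}
Let $\Pi$ be the $M$-orthogonal projection onto $\im J$. It commutes with $K$, because $K$ is skew-adjoint and preserves $\im J$. The matrix $K'=K(I-\Pi)$ is therefore skew-adjoint, is supported on $Y\times Y$, and annihilates $\one$. For $j\in Y$ we have $\Pi e_j=(m_j/m(Y))\one_Y$.

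Row $r$ of $\Delta(L_\lambda,K_\lambda)$ is exactly $e_r^TL_0K_\lambda$. Also $\bar\Delta_{ry}=e_r^TL_0K\one_Y$. Thus every $j\in Y$ that is not adjacent to $r$ satisfies
\begin{equation}
0=e_r^TL_0Ke_j=\frac{m_j}{m(Y)}\,\bar\Delta_{ry}-aK'_{uj}.
\label{key}
\end{equation}
If $u$ is the only neighbor of $r$ in $Y$, sum (\ref{key}) over $j\in Y\setminus\{u\}$. Since $K'_{uu}=0$ and $K'\one=0$, this gives $\bar\Delta_{ry}=0$. So $\bar\Delta\in\Lap(\bar G)$ for either choice of $\bar G$, and (\ref{inj}) yields $\bar K=0$.

\noindent\textbf{Step 4: The block on $Y$.}
Now $K=K'$ and $\bar\Delta=0$. By (\ref{key}), row $u$ of $K$ can be nonzero only at a second neighbor of $r$ in $Y$. Its entries sum to zero, so the row vanishes, and then so does column $u$. By (\ref{leading}), $K$ is a flex of $(G[Y],\{u\})$ at $L_Y$. Hence $K=0$, a contradiction.
\end{proof}

\subsection{Main result}

\begin{theorem}
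\label{laman}
Let $G$ be a connected graph with $n\ge2$.
\begin{enumerate}
\item[(a)] If $G$ is Laman-sparse, then for every input node $r$ the network with $S=\{r\}$ is generically locally identifiable.
\item[(b)] $G$ is Laman-sparse if and only if each connected subgraph with at least two nodes is generically locally identifiable from some input node and some single sensor.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we show by induction on $n$ that $(G,\{r\})$ is flex-free, and then apply Lemma~\ref{criterion}.

\noindent\textbf{Step 1: Stars.}
Suppose that $G-r$ has no edges. For distinct leaves $i,j\neq r$, the flex equation is
\[
m_iK_{ij}\Big(\frac{w_{ri}}{m_i}-\frac{w_{rj}}{m_j}\Big)=0 .
\]
Choosing the ratios $w_{ri}/m_i$ distinct forces $K=0$. This includes the case $n=2$.

\noindent\textbf{Step 2: Choice of $Y$.}
Otherwise some neighbor $u$ of $r$ has a neighbor $v\ne r$. The set $\{u,v\}$ is tight. Let $Y$ be a maximal tight subset of $V\setminus\{r\}$ that contains it. Then $G[Y]$ is connected, and $(G[Y],\{u\})$ is flex-free by induction.

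By sparsity, a node $j\notin Y$ has at most two neighbors in $Y$. If it has two, then $Y\cup\{j\}$ is tight, so $j=r$. Thus $Y$ meets the adjacency conditions of Lemma~\ref{contract}.

\noindent\textbf{Step 3: Sparsity after contraction.}
Let $\Gamma=(G-ru)/Y$. We claim that $\Gamma$ is Laman-sparse. Only sets containing $y$ need checking, and they correspond to sets $Z\supsetneq Y$. In $G-ru$, such a set spans at most $2|Z|-4$ edges. This follows from the maximality of $Y$ if $r\notin Z$, and from the deletion of $ru$ if $r\in Z$. Its image in $\Gamma$ therefore spans at most
\[
(2|Z|-4)-(2|Y|-3)=2(|Z|-|Y|+1)-3
\]
edges, as required.

If $r$ has two neighbors in $Y$, then $\Gamma=G/Y$, and we take $\bar G=\Gamma$. Otherwise $\Gamma=G/Y-ry$. If this graph is connected, we again take $\bar G=\Gamma$. If it is not, then $ry$ is a bridge of $G/Y$. In that case $G/Y$ is itself Laman-sparse, and we take $\bar G=G/Y$.

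In each case $\bar G$ is connected, Laman-sparse and smaller than $G$. The induction hypothesis and Lemma~\ref{contract} complete the proof of (a).

For (b), sparsity passes to subgraphs, so one direction follows from (a). Conversely, Proposition~\ref{count} with $k=1$ gives Laman's inequality for every connected subgraph with at least two nodes. Summing over components gives it for all node sets.
\end{proof}

\section{Two Sensors for Planar Graphs}
\label{two}

We need two further reductions. The first contracts an edge $su$ at a sensor $s$. The resulting graph is written $G/su$, and the merged node is a sensor, still called $s$.

\begin{lemma}
\label{absorb}
Let $s\in S$ be adjacent to a free node $u$, and suppose that $s$ and $u$ have at most one free common neighbor. If $(G/su,S)$ is flex-free, then so is $(G,S)$.
\end{lemma}

\begin{proof}
Fix the masses and choose $L_0\in\Lap(G)$ such that $J^TL_0J$ has no nonzero flex. Put $b=e_u-e_s$ and $L_\lambda=\lambda bb^T+L_0$. We show that $L_\lambda$ has no nonzero flex for large $\lambda$. Otherwise, flexes of norm one have a subsequential limit $K\ne0$ as $\lambda\to\infty$.

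Put $\kappa=K^Tb=K^Te_u$. Dividing by $\lambda$ gives $b\kappa^T+\kappa b^T\in\Lap(G)$. The vector $\kappa$ vanishes on $S\cup\{u\}$. For any other node $j$, the entries $(s,j)$ and $(u,j)$ show that $\kappa_j=0$ unless $j$ is adjacent to both $s$ and $u$. Since $\one^T\kappa=0$, we get $\kappa=0$.

Thus row and column $u$ of $K$ vanish, so $K$ descends to a nonzero $\bar K\in\Ksp$ on $G/su$. As in Step 2 of Lemma~\ref{contract}, $\bar K$ is a flex at $J^TL_0J$. This is a contradiction.
\end{proof}

The second reduction removes a part of the graph that is attached along an edge or a triangle.

\begin{lemma}
\label{glue}
Let $S=\{s,t\}$, and let $X$ be a nonempty set of free nodes. Let $B$ be the set of nodes outside $X$ with a neighbor in $X$. Put $G'=G-X$ and $G_X=G[X\cup B]$. Suppose that $B$ is a clique, $G'$ is 2-connected, $(G',S)$ is flex-free, and one of the following holds.
\begin{enumerate}
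\item[(a)] $|B|=2$, and $(G_X,B)$ is flex-free.
\item[(b)] $|B|=3$. For every edge $pq$ within $B$, its ends have at most one common neighbor in $X$, and $G_X/pq$ is flex-free with the two remaining nodes of $B$ as sensors.
\end{enumerate}
Then $(G,S)$ is flex-free.
\end{lemma}

\begin{proof}
Fix the masses and put $V'=V\setminus X$.

\noindent\textbf{Step 1: Test functions.}
For a Laplacian $L'$ of $G'$, define $h,\tau\in\R^{V'}$ by
\begin{gather*}
h_s=1,\qquad h_t=\tau_s=\tau_t=0,\\
(L'h)_v=0,\qquad (L'\tau)_v=m_v\qquad(v\in V'\setminus S).
\end{gather*}
These are rational functions of the weights. They are defined whenever the weights are nonnegative and the positive ones form a connected spanning subgraph.

By Menger's theorem, $G'$ has two disjoint paths from $S$ to $B$, possibly of length zero, that meet $B$ only at their ends. Name these ends $1$ and $2$. In case (b), name the remaining node $3$; it is free. Give positive weights to the two paths, to the edges within $B$, and to pendant trees that attach all remaining nodes. Give every other edge weight zero. Then $h_1\ne h_2$. In case (b),
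\begin{gather*}
\theta:=\frac{h_3-h_2}{h_1-h_2}=\frac{w_{13}}{w_{13}+w_{23}},\\
\tau_3-\theta\tau_1-(1-\theta)\tau_2=\frac{\mu}{w_{13}+w_{23}},
\end{gather*}
where $\mu>0$ is the total mass of node $3$ and the trees attached to it.

It follows that $h_1\neq h_2$ for generic weights. In case (b), the rational function $\theta$ is nonconstant, and the restrictions of $\one_{V'},h,\tau$ to $B$ generically form a basis of $\R^B$.

\noindent\textbf{Step 2: An auxiliary linear system.}
Choose $L_X\in\Lap(G_X)$ with no weight on the edges within $B$. In case (a), require that $(G_X,B)$ have no nonzero flex at $L_X$. In case (b), require this after contracting the edge $23$.

Consider pairs $(K,D)$ in which $K\in\Ksp$ is supported on $X\times X$ and $D\in\R^{B\times X}$ vanishes at non-edges. Impose
\begin{align}
&\Delta(L_X,K)_{xx'}=0 \ \text{ for non-edges $xx'$ in $X$},\label{s1}\\
&\sum_{i\in B}f_i\big(D_{ix}-(L_XK)_{ix}\big)=0,\label{s2}
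\end{align}
where (\ref{s2}) is required for all $x\in X$ and $f\in\{\one_{V'},h\}$. In case (b), impose also
\begin{equation}
\sum_{x\in X}D_{ix}=0\qquad(i\in B).
\label{s3}
\end{equation}

In case (a), $h_1\ne h_2$ and (\ref{s2}) show that $D$ is the $B\times X$ block of $\Delta(L_X,K)$. So $K$ is a flex of $(G_X,B)$, and both $K$ and $D$ vanish.

In case (b), the two vectors $f|_B$ in (\ref{s2}) may be replaced by $(1,1,1)$ and $(1,0,\theta)$. First take $\theta=0$. Then (\ref{s1}) and (\ref{s2}) imply that $K$ is a flex of $G_X/23$, so $K=0$. Hence $D_{1x}=0$ and $D_{2x}=-D_{3x}$ for all $x$. Rows $2$ and $3$ of $D$ are thus supported on at most one node, and (\ref{s3}) gives $D=0$. The coefficients of the system are polynomial in $\theta$, so it has only the zero solution for all but finitely many $\theta$.

We can therefore fix positive weights on $G'$ such that $L'$ has no nonzero flex, the generic conclusions of Step 1 hold, and the auxiliary system has only the zero solution.

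\noindent\textbf{Step 3: Passing to the limit.}
Suppose that $L'+\varepsilon L_X$ has a nonzero flex $K_\varepsilon$ for arbitrarily small $\varepsilon>0$. Put $\Delta_\varepsilon=\Delta(L'+\varepsilon L_X,K_\varepsilon)$, and write its $B\times X$ block as $\varepsilon D_\varepsilon$. Normalize so that $\|K_\varepsilon\|+\|D_\varepsilon\|=1$, and pass to a subsequence with limit $(K,D)\ne(0,0)$.

The whole $V'\times X$ block of $\Delta_\varepsilon$ tends to zero. Hence $L'Ke_x=0$ for $x\in X$. So $Ke_x$ is constant on $V'$, and the constant is zero because $Ke_x$ vanishes on $S$. Thus $K$ is block diagonal. Its $V'$ block is a flex at $L'$ and therefore vanishes.

The $X\times X$ block of $\Delta_\varepsilon$ equals that of $\varepsilon\Delta(L_X,K_\varepsilon)$. This gives (\ref{s1}). For $f$ supported on $V'$ and $g$ supported on $X$,
\begin{equation}
f^TD_\varepsilon g=\varepsilon^{-1}f^TL'K_\varepsilon g+f^T\Delta(L_X,K_\varepsilon)g .
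\label{test}
\end{equation}
If $f$ is $\one_{V'}$ or $h$, then $L'f$ is supported on $S$, so the first term on the right is zero. The limit of (\ref{test}) is then (\ref{s2}). That term also vanishes for $f=\tau$ and $g=\one_X$, because
\[
\tau^TL'K_\varepsilon\one_X=\one_{V'}^TMK_\varepsilon\one_X
=-\one_{V'}^TMK_\varepsilon\one_{V'}=0 .
\]
Since $Kf=0$ and $K\one_X=0$, we obtain $f^TD\one_X=0$ for all three test functions. In case (b) this is (\ref{s3}). So $(K,D)$ solves the auxiliary system, a contradiction.
\end{proof}

\begin{theorem}
\label{planar}
Let $G$ be 2-connected and planar. If $S$ consists of the input node and any one of its neighbors, then the network is generically locally identifiable.
\end{theorem}

\begin{proof}
By Lemma~\ref{criterion}, it suffices to show that $(G,\{s,t\})$ is flex-free for every edge $st$. We use induction on $n$. For $n=3$ we have $\Ksp=0$. Let $n\ge4$.

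We use two elementary facts about 2-connected graphs. First, if the neighbors of a set $X$ form a clique $B$, then $G-X$ and $G[X\cup B]$ are 2-connected, provided they have at least three nodes. Indeed, any excursion of a path to the other side can be replaced by an edge within $B$. Second, in a graph with at least four nodes, contracting an edge $pq$ preserves 2-connectivity unless deleting $p$ and $q$ disconnects the graph.

\noindent\textbf{Case 1: $G-\{p,q\}$ is disconnected for some edge $pq$.}
Since $s$ and $t$ are adjacent, some component $X$ contains no sensor. Both $G-X$ and $G[X\cup\{p,q\}]$ are smaller 2-connected planar graphs. Apply the induction hypothesis and Lemma~\ref{glue}(a).

Assume from now on that Case 1 does not occur. Draw $G$ in the plane with $st$ on the outer cycle.

\noindent\textbf{Case 2: No triangle has a node in its interior.}
Let $u\ne t$ be the other neighbor of $s$ on the outer cycle. Every triangle bounds an inner face, and $su$ lies on only one inner face. So $s$ and $u$ have at most one common neighbor. The graph $G/su$ is planar and 2-connected, and its sensors are adjacent. Apply the induction hypothesis and Lemma~\ref{absorb}.

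\noindent\textbf{Case 3: Some triangle has a node in its interior.}
Choose such a triangle $B$ whose set $X$ of interior nodes is smallest. The sensors lie on the outer cycle, so $X$ contains neither. Each component of $G[X]$ is adjacent to all three nodes of $B$, since otherwise Case 1 would occur. Hence $G_X-\{p,q\}$ is connected for each side $pq$ of $B$. The graphs $G-X$ and $G_X/pq$ are therefore smaller 2-connected planar graphs, and the induction hypothesis applies to them.

If $x\in X$ is adjacent to both $p$ and $q$, then the triangle $pqx$ has no interior node, by minimality. It must bound the unique face inside $B$ that is incident with $pq$. So there is at most one such $x$, and Lemma~\ref{glue}(b) applies.
\end{proof}

\section{A Condition for Global Identifiability}
\label{glob}

All masses in this section equal one. To pass from finitely many solutions to a single one, we show that the number of real solutions is generically constant, and then compute it at convenient weights. Removing a set of codimension two in order to count preimages is a device also used in global rigidity \cite{GHT}.

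\subsection{The weights that admit a flex}

Let $\mathcal D(G)\subseteq\C^E$ be the set of complex weights at which the flex equations have a nonzero complex solution. It is defined by homogeneous polynomials. The empty set is regarded as having infinite codimension. An \emph{$S$-forest} is a spanning forest with exactly one sensor in each tree.

\begin{lemma}
\label{codim}
Order the free nodes as $v_1,v_2,\dots$. Let $G_i$ be induced by $S\cup\{v_1,\dots,v_{i-1}\}$, and let $B_i$ be the set of neighbors of $v_i$ in $G_i$. Let $\delta\in\{0,1\}$. Suppose that each $G_i$ has an $S$-forest in which $B_i$ meets at least $|B_i|-\delta$ trees. Then $\mathcal D(G)$ has codimension at least $2-\delta$.
\end{lemma}

\begin{proof}
If there are no free nodes, $\mathcal D(G)$ is empty. Otherwise let $v$ be the last free node, and put $G'=G-v=(V',E')$. Let $B$ be the neighbor set of $v$, and let $F$ be the edge set of the given forest in $G'$.

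Give weight zero to the edges at $v$ and weights $w'$ to $G'$. If $K$ is a flex, then $\kappa=Ke_v\in\C^{V'}$ satisfies
\begin{equation}
\kappa|_S=0,\quad \one^T\kappa=0,\quad (L(w')\kappa)|_{V'\setminus B}=0 .
\label{kappa}
\end{equation}
If $\kappa=0$, then $K$ is a flex of $G'$.

We bound the dimension of the set of $w'$ for which (\ref{kappa}) has a nonzero solution. Fix the set $E_0$ of edges on whose ends $\kappa$ agrees, and let $\beta$ be the number of components of $(V',E_0)$ without a sensor. The forest $(V',F\cap E_0)$ has exactly $|F\setminus E_0|$ components without a sensor, so $\beta\le|F\setminus E_0|$. By the first two conditions in (\ref{kappa}), the possible $\kappa$, up to scale, form a set of dimension at most $\beta-2$.

For fixed $\kappa$, the last condition is linear in $w'$. Its columns are the vectors $(b_e^T\kappa)b_e$ restricted to $V'\setminus B$. Before restriction, the columns with $e\in F\setminus E_0$ are independent and sum to zero on each tree of $F$. The vectors supported on $B$ with this last property form a space of dimension at most $\delta$. So the rank is at least $\beta-\delta$. The possible $w'$ therefore form a set of dimension at most
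\[
(\beta-2)+|E'|-(\beta-\delta)=|E'|-2+\delta .
\]

Together with the induction hypothesis, this shows that $\mathcal D(G)\cap\C^{E'}$ has codimension at least $2-\delta$ in $\C^{E'}$. Each irreducible component of $\mathcal D(G)$ contains the origin, so intersecting it with $\C^{E'}$ lowers its dimension by at most $|B|=|E|-|E'|$. The claim follows.
\end{proof}

\subsection{The absorption rule}

Delete all edges between sensors. A sensor $s$ may \emph{absorb} a neighbor $u$ if both of the following hold in the current graph.
\begin{enumerate}
\item[(A1)] The nodes $s$ and $u$ have no common neighbor.
\item[(A2)] Either $u$ is the only neighbor of $s$, or there is a sensor $t\ne s$ that is strictly closer to $u$ than to every other neighbor of $s$.
\end{enumerate}
Absorption contracts $su$ and then deletes any edges between sensors. The zero forcing rule corresponds to using only the first alternative in (A2).

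\begin{theorem}
\label{global}
Let $G$ be connected and let $r\in S$. If all free nodes can be absorbed in some order, then the network is generically globally identifiable.
\end{theorem}

\begin{proof}
Call $U\in\mathcal O$ \emph{admissible} for $w\in\R^E$ if $U^TL(w)U\in\Lap(G)$. By Lemma~\ref{similar}, it suffices to prove that only $I$ is admissible for generic $w$. Edges between sensors do not affect admissibility, so we delete them. Call $w$ \emph{simple} if only $I$ is admissible and $L(w)$ has no nonzero flex.

\noindent\textbf{Step 1: Local structure.}
Let $\mathcal C$ be the set of pairs $(w,U)$ with $U$ admissible for $w$. For such a pair, write $U^TL(w)U=L(w')$. The projection $\pi(w,U)=w$ is proper, since $\mathcal O$ is compact. Put $\mathcal D_\R=\mathcal D(G)\cap\R^E$.

If $w'\notin\mathcal D_\R$, the non-edge entries of $U^TL(w)U$ have injective derivative with respect to $U$. Apply the implicit function theorem to $\dim\mathcal O$ suitable entries. Near $(w,U)$, the set $\mathcal C$ then lies in the graph of an analytic function of $w$, and is cut out of it by analytic equations. In particular, $\pi$ is locally injective there. Moreover, either $\mathcal C$ locally equals that graph, or a neighborhood of $(w,U)$ in $\mathcal C$ projects to a null set. In the first case we call the pair \emph{full}.

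Local injectivity at $(w,I)$ and compactness of $\mathcal O$ also show that the simple weights form an open set.

\noindent\textbf{Step 2: Simple weights exist.}
We use induction on the number of free nodes. With none, the claim is trivial. Let the first absorption contract $su$, and put $b=e_u-e_s$. Choose $L_0\in\Lap(G)$ such that $J^TL_0J$ has simple weights. In the second alternative of (A2), let $d$ be the distance from $t$ to $u$, and require also $(L_0^d)_{ut}\ne0$. This is possible because the first requirement is open and the second is generic.

Put $L_\lambda=\lambda bb^T+L_0$. By the proof of Lemma~\ref{absorb}, it has no nonzero flex for large $\lambda$. Suppose that it has an admissible $U_\lambda\ne I$ for arbitrarily large $\lambda$. Pass to a subsequence with $U_\lambda\to U$, and put $\alpha_\lambda=U_\lambda^Tb$ and $\alpha=U^Tb$. Then
\begin{equation}
L'_\lambda:=\lambda\alpha_\lambda\alpha_\lambda^T+U_\lambda^TL_0U_\lambda\in\Lap(G).
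\label{competitor}
\end{equation}
Hence $\alpha\alpha^T\in\Lap(G)$, and the support of $\alpha$ is a clique. Also $\alpha_s=-1$ and $\one^T\alpha=0$.

We claim that $\alpha_u\ne0$. This is immediate if $u$ is the only neighbor of $s$. Otherwise $s$ is at distance $d+1$ from $t$, so $L_\lambda^de_t=L_0^de_t$. Therefore
\[
\zeta:=U^TL_0^de_t=\lim\,(L'_\lambda)^de_t
\]
is supported within distance $d$ of $t$, and $\alpha^T\zeta=(L_0^d)_{ut}\ne0$. Among $s$ and its neighbors, only $u$ lies within that distance. This proves the claim. By (A1), it follows that $\alpha=b$.

Put $\eta=\|U_\lambda-I\|$, so that $U_\lambda^TL_0U_\lambda=L_0+O(\eta)$. For each free $j\ne u$, one of $sj$ and $uj$ is a non-edge. The corresponding entry of (\ref{competitor}) gives $(\alpha_\lambda)_j=O(\eta/\lambda)$. The vector $\alpha_\lambda$ agrees with $b$ on $S$ and sums to zero, so $\alpha_\lambda=b+O(\eta/\lambda)$. Since $J^Tb=0$,
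\begin{equation}
J^TU_\lambda^TL_0U_\lambda J\in\Lap(G/su)+O(\eta^2/\lambda).
\label{approx}
\end{equation}

The matrix $U$ fixes $e_u$. By (\ref{approx}), it descends to an admissible matrix for $J^TL_0J$. Thus $U=I$ and $\eta\to0$. Along a further subsequence, $(U_\lambda-I)/\eta$ tends to a nonzero $K\in\Ksp$ with $K^Tb=0$. So $K$ descends to a nonzero $\bar K\in\Ksp$ on $G/su$. Subtracting $J^TL_0J$ from (\ref{approx}) and dividing by $\eta$ shows that $\bar K$ is a flex at $J^TL_0J$. This is a contradiction, so $L_\lambda$ has simple weights for large $\lambda$.

\noindent\textbf{Step 3: The exceptional set.}
Order the free nodes as they are absorbed. The contracted edges give an $S$-forest in each $G_i$. No node $v_i$ has two earlier neighbors in the same tree, since (A1) would have failed when the later of the two was absorbed. Lemma~\ref{codim} with $\delta=0$ gives $\dim\mathcal D_\R\le|E|-2$.

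Let $\Sigma$ be the projection of $\{(w,U)\in\mathcal C:w'\in\mathcal D_\R\}$. It is closed and semialgebraic. Let $\mathcal A$ be the set of pairs with $w'\in\mathcal D_\R$ and $w\notin\mathcal D_\R$, so that $\Sigma\subseteq\mathcal D_\R\cup\pi(\mathcal A)$. The involution $(w,U)\mapsto(w',U^T)$ of $\mathcal C$ sends $\mathcal A$ to a set on which $\pi$ takes values in $\mathcal D_\R$ and, by Step 1, is locally injective. Hence $\dim\mathcal A\le|E|-2$, and the same bound holds for $\Sigma$. The open set $\Omega=\R^E\setminus\Sigma$ is therefore connected.

\noindent\textbf{Step 4: Counting solutions.}
By Step 1, the full pairs form an open and closed subset of $\pi^{-1}(\Omega)$. On this subset $\pi$ is a proper local homeomorphism, so the number of full pairs over $w\in\Omega$ is constant. The simple weights form a nonempty open set, so this number is at most one. The remaining pairs over $\Omega$ project to a null set.

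Thus the weights with an admissible $U\ne I$ form a null set. This set is semialgebraic, so it lies in the zero set of a nonzero polynomial.
\end{proof}

\section{Examples}
\label{examples}

\subsection{Minimum numbers of sensors}

\begin{corollary}
For every choice of input node, the minimum number of sensors for generic local identifiability is
\begin{enumerate}
\item[(a)] one, for connected graphs of maximum degree at most three other than $K_4$, and for connected triangle-free planar graphs;
\item[(b)] two, for 2-connected planar graphs with more than $2n-3$ edges, including all planar triangulations with $n\ge4$.
\end{enumerate}
\end{corollary}

\begin{proof}
With maximum degree three, $j\ge5$ nodes span at most $\lfloor3j/2\rfloor\le2j-3$ edges. A smaller set violates Laman's inequality only if it spans $K_4$, which would be the whole graph. In a triangle-free planar graph, $j\ge3$ nodes span at most $2j-4$ edges. So (a) follows from Theorem~\ref{laman}. Part (b) follows from Theorem~\ref{planar} and Proposition~\ref{count}.
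\end{proof}

Laman-sparse graphs with $2n-3$ edges attain (\ref{maxwell}) for $k=1$, and planar triangulations attain it for $k=2$. The same correspondence between dimension and sensor count appears for grids.

\begin{corollary}
Let $\ell\ge d\ge2$. For the grid on $\{0,\dots,\ell-1\}^d$, the minimum number of sensors for generic local identifiability, over all choices of input and sensors, is $d-1$.
\end{corollary}

\begin{proof}
The grid has $dn(1-1/\ell)\ge(d-1)n$ edges, so Proposition~\ref{count} excludes fewer sensors.

Let $c_1,\dots,c_d$ be the unit coordinate points. Take $S=\{c_1,\dots,c_{d-1}\}$ and $r=c_1$, and order the free nodes by coordinate sum. We check Lemma~\ref{codim} with $\delta=1$. The condition is immediate for the origin and for nodes with one nonzero coordinate.

Let $v$ have $j\ge2$ nonzero coordinates. For each cyclic shift of their order, walk from the origin to $v$ by raising these coordinates to their final values one after another. The $j$ paths are internally disjoint. Indeed, an interior point determines the shift from its set of nonzero coordinates or, if all $j$ are nonzero, from its one incomplete coordinate.

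The interiors of these paths join the $j$ earlier neighbors of $v$ to distinct nodes $c_i$. Discard the one through $c_d$, if there is one, and extend the rest to an $S$-forest. Lemmas~\ref{codim} and~\ref{criterion} now apply.
\end{proof}

\subsection{Uniqueness on rectangular grids}

\begin{corollary}
Let $p,q\geq2$. On the grid $\{1,\dots,p\}\times\{1,\dots,q\}$, sensors at $s=(1,1)$ and $t=(1,2)$, with the input at either, give generic global identifiability.
\end{corollary}

\begin{proof}
For $i=2,\dots,p$, let $s$ absorb $(i,1)$, which is its only neighbor. Then $(i,2)$ is the only common neighbor of the two sensors. Let $t$ absorb it if $i<p$, and let $s$ absorb it if $i=p$.

The last completed row now belongs to one sensor, except for an end node that belongs to the other. The second sensor absorbs the node above that end, which is its only neighbor. It continues along the new row, each next node being the only common neighbor of the two sensors. The final node of the row is absorbed by the first sensor. This restores the same pattern with the roles exchanged.

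No free node ever has two neighbors that belong to the same sensor, so (A1) always holds. Theorem~\ref{global} applies.
\end{proof}

\subsection{Limits of the conditions}

Finite ambiguity cannot be excluded in Theorems~\ref{laman} and~\ref{planar}. Any automorphism that fixes the sensors and moves an edge produces indistinguishable weights. Examples are a star observed at its center, and several triangles that share the edge between two sensors.

The requirement on subgraphs in Theorem~\ref{laman}(b) is also needed. Take $K_4$ on $r,u,p,q$, attach a leaf $v$ to $u$ with weight $a\neq0$, and let $S=\{r\}$. This graph is not Laman-sparse. For a flex $K$ with unit masses, the vector $\kappa=Ke_v$ is supported on $\{u,p,q\}$ and sums to zero. The equation at $rv$, and the sum of the equations at $pv$ and $qv$, read
\[
(L\kappa)_r=0,\qquad (L\kappa)_p+(L\kappa)_q+2a\kappa_u=0 .
\]
If $w_{rp}\ne w_{rq}$, the first equation confines $\kappa$ to a line spanned by a vector with $\kappa_u\ne0$. The second then gives $\kappa=0$ for all but at most one value of $a$. The equation at $pv$ now gives $K_{pu}=0$, and the zero row sums give $K=0$. So this network is generically locally identifiable from one sensor, although its subgraph $K_4$ is not.

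\section{Conclusions}
\label{concl}

One sensor determines generic weights up to finite ambiguity on every connected Laman-sparse graph, and two do so on every 2-connected planar graph. In both cases the input may be anywhere, and the largest graphs in the class use all the parameters in the response. Under the absorption rule, generic weights are determined uniquely.

Three questions remain open. The first is to characterize one-sensor identifiability without a requirement on subgraphs. The second is to find which graphs attain (\ref{maxwell}) with three or more sensors. The third is to estimate the sensitivity of the recovered weights to noise, about which our limiting arguments give no information.

\end{document}
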